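# Distributed Adaptive Optimization When Only the Sum Is Convex: An Anchored Algorithm and the Limits of Gradient-Driven Protocols

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the continuous-time minimization of a convex sum of local costs that have locally Lipschitz gradients and are otherwise arbitrary. We give an adaptive algorithm that converges to a minimizer, whenever one exists, on every strongly connected digraph whose agents know their own out-degrees. It needs no tuning, and its step sizes do not vanish. A variant converges exponentially when the sum is strongly convex. The algorithm occasionally pulls the estimates back toward an anchor. We show that such returns are unavoidable for gradient-driven protocols, that is, locally Lipschitz dynamics in which each estimate responds directly to its own gradient. In dimension at least three, any such protocol that descends a tilted plane to infinity from an open set of initial states also diverges, from some initial state, on a decomposition of any prescribed global cost. Hence, in these dimensions, a family of convex global costs with a coercive member can be minimized by one such protocol, for all decompositions and initial states, if and only if every member attains its infimum.**

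***Index Terms*—Distributed optimization, adaptive algorithms, non-convex local costs, directed graphs, fundamental limitations.**

## I. Introduction

In distributed optimization, $N\ge2$ agents cooperate to solve

$$\min_{z\in\mathbb R^n}F(z)\triangleq\sum_{i=1}^Nf_i(z),\tag{1}$$

where agent $i$ can evaluate only $\nabla f_i$. The centralized gradient flow minimizes every smooth convex $F$, however it is split into summands. It is natural to ask whether a network can also work under assumptions on the sum alone.

The classical methods for digraphs assume convex local costs [3]–[7], and recent tuning-free methods such as [8] are designed for convex problems over undirected networks. Two works use adaptive coupling gains to remove local convexity. Li et al. [2] consider a strongly convex sum with locally Lipschitz local gradients. Yue, Baldi, Cao and De Schutter [1] consider a strictly convex sum whose local gradients are bounded perturbations of a common linear map, and they adapt and balance the weights along a directed spanning tree. Their goal, which we adopt, is convergence without local convexity, vanishing step sizes or spectral information. Sect. V shows that neither of these two algorithms converges in the stated generality.

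Hong et al. [9] showed that three standard methods can diverge when only $\nabla F$ is globally Lipschitz. They asked whether this gap between centralized and distributed methods is fundamental. Their remedy finds approximate stationary points using Lipschitz constants of the local gradients on growing balls, and [10] also uses local smoothness bounds. Lei and Chen [11] need no growth condition. Their expanding-truncation method resets the iterates to a fixed point, and it requires vanishing step sizes and doubly stochastic weights.

We assume only that the local gradients are locally Lipschitz, and prove the following.

1. If $F$ is convex and has a minimizer, one fixed algorithm solves (1) on every strongly connected digraph, with non-vanishing step sizes (Theorem 1). Each agent uses its own out-degree, and no balancing is needed. A variant converges exponentially if $F$ is strongly convex on bounded sets (Theorem 2).
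2. Let $n\ge3$. If a gradient-driven protocol (Definition 1) sends its estimates to infinity from an open set of initial states on even one problem, then it has a divergent solution on a decomposition of every $F$ (Theorem 3). This yields an exact solvability criterion for these protocols (Theorem 4), and shows that for them the gap in [9] is fundamental for asymptotic convergence.
3. A time-invariant gradient-driven protocol that is exact for all decompositions of a convex cost with a unique minimizer has no compact asymptotically stable set. Moreover, no time-invariant gradient-driven protocol extends Theorem 1 to Hölder gradients (Theorem 5).

Our algorithm borrows the push–pull structure of [6], [7], the idea of returning to a fixed point from [11], and the use of an oscillating function of an adaptive gain from [15]. The analysis rests on a version, stable under perturbations, of the theorem that convex gradient curves have finite length [12]–[14]. Theorem 3 is a resisting-oracle argument in the spirit of [16].

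## II. Preliminaries and Problem Setup

### A. Notations

The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and $[a]_+=\max\{a,0\}$. We write $x=\mathrm{col}(x_1,\dots,x_N)$ and let matrices and vectors indexed by agents act blockwise, omitting Kronecker products. The upper right Dini derivative is $D^+$. A function is *coercive* if it tends to $+\infty$ as $\|z\|\to\infty$. A set is *meagre* if it is a countable union of nowhere dense sets. By Baire's theorem, a meagre subset of a Euclidean space has empty interior. The letter $C$ denotes constants that may change from line to line.

### B. Graph Theory and Technical Lemmas

The digraph $\mathcal G$ has weights $w_{ij}>0$ if $i$ receives from $j\ne i$, and $w_{ij}=0$ otherwise. Let $\mathcal W=(w_{ij})$, and let $d_i=\sum_jw_{ji}$ be the weighted out-degree. Define

$$\mathcal L=\mathrm{diag}\Big(\sum_jw_{ij}\Big)-\mathcal W,\qquad\mathcal M=\mathrm{diag}(d_i)-\mathcal W,$$

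so that $\mathcal L\mathbf 1=0$ and $\mathbf 1^T\mathcal M=0$.

*Lemma 1:* Let $\mathcal G$ be strongly connected. There are positive vectors $p,q$, each with sum one, such that $p^T\mathcal L=0$ and $\mathcal Mq=0$. There are also $C,\lambda>0$ with the following property. If $\dot w=-\mathcal Lw+b$ with $p^Tw\equiv0$, or $\dot w=-\mathcal Mw+b$ with $\mathbf 1^Tw\equiv0$, then

$$\|w(t)\|\le Ce^{-\lambda(t-t_0)}\|w(t_0)\|+C\int_{t_0}^te^{-\lambda(t-\tau)}\|b(\tau)\|\,d\tau.$$

*Proof.* Both $\mathcal L$ and $\mathcal M^T$ are Laplacians of strongly connected digraphs. Each has a simple zero eigenvalue with a positive left eigenvector, and its other eigenvalues have positive real parts [17]. Variation of constants gives the bound. ■

The next lemma says that convex gradient flows have a finite $L^1$ gain that depends only on the dimension.

*Lemma 2:* For each $n$ there is a constant $c_n$ with the following property. Let $F:\mathbb R^n\to\mathbb R$ be convex, with a locally Lipschitz gradient and a minimizer $z^*$. If $\dot z=-a(t)\nabla F(z)+b(t)$ on $[0,T]$, with $a\ge0$ and $b$ continuous, then

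$$\int_0^Ta\|\nabla F(z)\|\,dt\le c_n\Big(\|z(0)-z^*\|+\int_0^T\|b\|\,dt\Big).$$

*Proof.* The proof is given in the Appendix. ■

### C. Problem Setup

*Assumption 1:* Each $f_i$ has a locally Lipschitz gradient.

*Assumption 2:* The global cost $F$ is convex and has a minimizer.

*Assumption 3:* Agent $i$ knows $d_i$, and $\mathcal G$ is strongly connected.

A *decomposition* of $F$ is a tuple $(f_1,\dots,f_N)$ that satisfies Assumption 1 and has sum $F$.

*Remark 1:* The local costs may be unbounded below, and their slopes and curvatures may grow arbitrarily fast. The set of minimizers may be unbounded. Out-degrees are also used by the balancing law of [1], and on a balanced digraph they equal the in-degrees.

Our negative results concern the following class.

*Definition 1:* A *gradient-driven protocol* has a state $s=(x,\xi)$ in an open subset $\mathcal S$ of a Euclidean space, where $x_i\in\mathbb R^n$ is the estimate of agent $i$. Its dynamics are

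$$\dot x_i=X_i(t,s,g_i),\qquad\dot\xi=\Psi(t,s,g),\qquad g_i=\nabla f_i(x_i).\tag{2}$$

The maps $X_i,\Psi$ do not depend on the costs. They are defined for all $t\in\mathbb R$, $s\in\mathcal S$ and $g$, and are locally Lipschitz. On each compact set of arguments there is $c>0$ such that

$$(g_i-g_i')^T\big(X_i(t,s,g_i)-X_i(t,s,g_i')\big)\le-c\|g_i-g_i'\|^2.\tag{3}$$

The protocol *minimizes* $F$ if, for every decomposition of $F$ and every $s(0)\in\mathcal S$, the solution exists for all $t\ge0$ and $F(x_i(t))\to\inf F$ for all $i$.

*Remark 2:* Condition (3) says that an agent's gradient pushes its own estimate. The class contains the continuous-time dynamics of [1]–[4]. It allows any number of auxiliary states, unbounded adaptive gains, vanishing step sizes and normalizations such as $g_i/(1+\|g_i\|)$. No communication constraint is imposed.

## III. Anchored Adaptive Dynamics for Strongly Connected Digraphs

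Define the saturation $S(a)=a$ for $\|a\|\le1$, and $S(a)=(2-1/\|a\|)\,a/\|a\|$ otherwise. Then $\|S(a)\|\le\min\{2,\|a\|\}$, and the Jacobian of $S$ is continuous, symmetric and positive definite. Define also the *anchor weight* $A(k)=[\sin\sqrt k]_+$.

Agent $i$ keeps and broadcasts $x_i,y_i\in\mathbb R^n$ and a gain $k_i>0$. It computes

$$\zeta_i=\sum_jw_{ij}(x_i-x_j),\qquad h_i=k_iS\big(\nabla f_i(x_i)/k_i\big),$$

$$v_i=h_i+d_iy_i-\sum_jw_{ij}y_j,\qquad u_i=v_i/k_i,$$

and runs

$$\dot x_i=-\zeta_i-u_i-A(k_i)x_i,\qquad\dot y_i=-v_i,\qquad\dot k_i=-\sum_jw_{ij}(k_i-k_j)+e_i,\tag{4}$$

with the adaptation signal

$$e_i=\min\Big\{1,\ \|u_i\|+\|\zeta_i\|+\big[\|\nabla f_i(x_i)\|+1-k_i\big]_++\big[\tfrac12+\sin\sqrt{k_i}\big]_+\Big\}.\tag{5}$$

This is a time-invariant gradient-driven protocol with step sizes $1/k_i$. As the gains grow, the network alternates between anchored phases, in which it is pulled toward the origin, and free phases. The last term of (5) prevents the gains from settling in an anchored phase.

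Write $\bar k=p^Tk$, $r=\mathcal My$ and $P=\max_i\|x_i\|$. Differentiating at an index that attains the maximum gives

$$D^+P\le\|u\|-P\min_iA(k_i).\tag{6}$$

*Lemma 3:* Under Assumptions 1 and 3, every solution of (4)–(5) exists for all $t\ge0$, and $0\le\dot{\bar k}\le1$. There are constants $C,U$, depending on the initial state, such that

$$|k_i-\bar k|\le C,\qquad\|r\|\le C\bar k,\qquad\|u\|\le U,\qquad P\le C\bar k.$$

*Proof.* Since $0\le e_i\le1$, the function $\min_ik_i$ is nondecreasing and $\dot{\bar k}=p^Te\in[0,1]$. Lemma 1 bounds $k-\mathbf 1\bar k$. Hence $k_i/\bar k$ and $\bar k/k_i$ are bounded, and $\|h\|\le C\bar k$.

We have $\dot r=-\mathcal Mr-\mathcal Mh$ and $\mathbf 1^Tr=0$, so

$$\|r(t)\|\le Ce^{-\lambda(t-t_0)}\|r(t_0)\|+C\sup_{[t_0,t]}\|h\|.\tag{7}$$

As $\bar k$ is nondecreasing, this gives $\|r\|\le C\bar k$, and thus $\|u\|\le U$. Then $\|u_i\|\le\max\{1,U\}e_i$, so (6) gives $D^+P\le C\dot{\bar k}$. These bounds exclude finite escape. ■

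The next lemma treats a free phase that starts in a bounded set with large gains.

*Lemma 4:* Let Assumptions 1–3 hold, and let $R_0>0$. There are $R,C_1,\kappa_0$ with the following property. Suppose $P(t_0)\le R_0$ and $\|r(t_0)\|\le R_0$. Suppose also that $A(k_i)=0$ and $k_i\ge\kappa\ge\kappa_0$ on $[t_0,T]$ for all $i$. Then $P\le R$ on $[t_0,T]$, and

$$\int_{t_0}^T(\|u\|+\|\zeta\|)\,dt\le C_1.$$

*Proof.* Fix a minimizer $z^*$, and set

$$C_0=c_n(R_0+\|z^*\|)\sum_ip_i^{-1},\qquad R=R_0+2C_0+2.$$

Below, $C_R$ denotes constants that depend on $R$, the costs and the graph, but not on $\kappa$ or the time interval. Let $T'\le T$ be maximal with $P\le R$ on $[t_0,T']$, and write $|w|_1=\int_{t_0}^{T'}\|w\|\,dt$. If $\kappa_0$ is large, then $h_i=\nabla f_i(x_i)$ on this interval.

Put $z=p^Tx$, $\tilde x=x-\mathbf 1z$ and $\tilde v=v-q\mathbf 1^Tv$. Almost everywhere,

$$\dot{\tilde x}=-\mathcal L\tilde x-(I-\mathbf 1p^T)u,\qquad\dot{\tilde v}=-\mathcal M\tilde v+(I-q\mathbf 1^T)\dot h,$$

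and $\|\dot h\|\le C_R\|\dot x\|\le C_R(\|\tilde x\|+\|u\|)$. Integrating the bound of Lemma 1, first for $\tilde x$ and then for $\tilde v$, gives

$$|\tilde x|_1+|\tilde v|_1\le C_R(1+|u|_1).\tag{8}$$

Since $\mathbf 1^Tv=\sum_j\nabla f_j(x_j)$, we can write

$$u_i=\frac{q_i\nabla F(z)+\varepsilon_i}{k_i},\qquad\|\varepsilon\|\le C_R(\|\tilde x\|+\|\tilde v\|).$$

With $a=\sum_ip_iq_i/k_i$, the identity $\dot z=-p^Tu$ yields

$$\dot z=-a\nabla F(z)+b,\qquad\|b\|\le\frac{\|\varepsilon\|}\kappa,\qquad\|u_i\|\le\frac{a\|\nabla F(z)\|}{p_i}+\frac{\|\varepsilon\|}\kappa.\tag{9}$$

Lemma 2, (8) and (9) now give

$$|u|_1\le C_0+\frac{C_R}\kappa(1+|u|_1).$$

For $\kappa_0\ge2C_R$ we obtain $|u|_1\le2C_0+1$. By (6), $P\le R-1$ on $[t_0,T']$, so $T'=T$. The bound on $\zeta=\mathcal L\tilde x$ follows from (8). ■

We can now state the main result of this section.

**Theorem 1:** Let Assumptions 1–3 hold. For all $x_i(0),y_i(0)\in\mathbb R^n$ and $k_i(0)>0$, the state of (4)–(5) converges. Moreover:

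1. all estimates converge to the same minimizer of $F$, along paths of finite length;
2. the step sizes $1/k_i$ converge to a common positive limit;
3. the anchor and the saturation are inactive after a finite time.

*Proof.* We first show that $\bar k$ is bounded. Suppose instead that $\bar k\to\infty$. For a large integer $m$, let $t_1<\dots<t_5$ be the first times at which $\sqrt{\bar k}-2\pi m$ equals

$$\pi/4,\quad3\pi/4,\quad13\pi/12,\quad5\pi/4,\quad7\pi/4.$$

Put $\kappa=(2\pi m)^2$. By Lemma 3, $|\sqrt{k_i}-\sqrt{\bar k}|\le C/m$ and $\kappa\le k_i\le2\kappa$ on $[t_1,t_5]$. All constants in Steps 1–3 are independent of $m$.

*Step 1: the anchor erases the past.* On $[t_1,t_2]$ we have $A(k_i)\ge1/2$. Also $t_2-t_1\ge\bar k(t_2)-\bar k(t_1)\ge2m$. By (6) and Lemma 3,

$$P\le2U+C\kappa e^{-m/2}\le2U+1\quad\text{on }[t_1+m,t_2].$$

From time $t_1+m$ on, and for as long as $P\le2U+2$, we have $\|h\|\le C$. For such $t\ge t_2$, (7) gives $\|r\|\le C\kappa e^{-\lambda m}+C\le C$, and hence $\|u\|\le C/\kappa$.

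*Step 2: the anchor is released.* On $[t_2,t_3]$ the last term of (5) gives $e_i\ge1/5$, so $t_3-t_2\le Cm$. By (6) and Step 1, $P$ increases by at most $Cm/\kappa<1$ on this interval. Thus $P(t_3)$ and $\|r(t_3)\|$ are bounded by some $R_0$ independent of $m$.

*Step 3: the free phase cannot end.* On $[t_3,t_5]$ all $A(k_i)$ vanish, so Lemma 4 applies for large $m$. On $[t_4,t_5]$ both bracketed terms in (5) then vanish. Hence $\bar k(t_5)-\bar k(t_4)\le C_1$. By the definition of $t_4$ and $t_5$, this difference is at least $2m$, a contradiction.

*Step 4: convergence.* Since $\bar k$ is bounded, each $e_i$ is integrable. By Lemma 3, $x$, $u$ and $\zeta$ are bounded, so $\|u_i\|+\|\zeta_i\|+A(k_i)\le Ce_i$. Therefore $\dot x$ and $\dot y$ are integrable, and $x$ and $y$ converge. By Lemma 1, all $k_i$ converge to $k_\infty=\lim\bar k$.

Each $e_i$ is a continuous function of the state, so it converges, and its limit must be zero. In the limit,

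$$\zeta=0,\qquad v=0,\qquad\|\nabla f_i(x_i)\|\le k_\infty-1,\qquad\sin\sqrt{k_\infty}\le-\tfrac12.$$

The last two relations prove statement 3). The first shows that the estimates have a common limit $z_\infty$. The second gives $\nabla F(z_\infty)=\mathbf 1^Tv=0$. ■

One more scalar per agent, which is not communicated, enforces an exponential rate. Let

$$\dot\rho_i=-\rho_i/k_i^2+A(k_i)(1-\rho_i),\qquad\rho_i(0)\in(0,1),\tag{10}$$

and replace $\|u_i\|+\|\zeta_i\|$ in (5) by $(\|u_i\|+\|\zeta_i\|)/\rho_i$.

**Theorem 2:** Let Assumptions 1–3 hold, and let $F$ be strongly convex on every ball. Then statements 1)–3) of Theorem 1 hold for this variant. In addition, $\|x_i(t)-z^*\|\le Ce^{-\beta t}$, where $z^*$ is the minimizer and $C,\beta>0$ depend on the solution.

*Proof.* Each $\rho_i$ stays in $(0,1)$, so the new $e_i$ is at least the old one. Lemmas 3 and 4 and Steps 1 and 2 are unchanged.

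On $[t_1,t_2]$ we have $\frac d{dt}(1-\rho_i)\le\kappa^{-2}-(1-\rho_i)/2$, so $\rho_i(t_2)\to1$ as $m\to\infty$. Afterwards $\dot\rho_i\ge-\rho_i/\kappa^2$. Since $t_3-t_2\le Cm$, for large $m$ we have

$$1/\rho_i(t)\le2e^{(t-t_3)/\kappa^2}\quad\text{on }[t_3,t_5].$$

Lemma 4 gives $P\le R$ on this interval. Redefine $|w|_1=\int_{t_3}^{t_5}e^{(t-t_3)/\kappa^2}\|w\|\,dt$. Inequality (8) still holds once $\kappa^{-2}\le\lambda/2$.

Let $\mu$ be a strong convexity constant on the ball of radius $R+\|z^*\|$. By (9),

$$D^+\|z-z^*\|\le-\mu a\|z-z^*\|+\|b\|.$$

Since $a\ge p^Tq/(2\kappa)$, we have $\kappa^{-2}\le\mu a/2$ for large $m$. Multiplying by the weight and integrating gives

$$\tfrac\mu2|a(z-z^*)|_1\le\|z(t_3)-z^*\|+|b|_1.$$

As $\|\nabla F(z)\|\le C_R\|z-z^*\|$, (8) and (9) give $|u|_1\le C_R+C_R(1+|u|_1)/\kappa$. Thus $|u|_1+|\zeta|_1$ is bounded independently of $m$, and Step 3 again yields a contradiction. Step 4 applies to the old $e_i$, which is integrable. This proves statements 1)–3).

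Once the anchor and the saturation are inactive, $\rho_i(t)\le Ce^{-\beta t}$ with $\beta=1/(2k_\infty^2)$. The function $Z=\|v\|+\|\zeta\|$ then satisfies $\|\dot x\|\le CZ$ and $|\dot Z|\le CZ$ almost everywhere. If $Z(t)\ge e^{-\beta t}$, it follows that $\sum_ie_i$ exceeds a fixed positive constant on $[t,t+1]$. By integrability, this cannot happen at arbitrarily large times. Hence eventually $\|\dot x\|\le Ce^{-\beta t}$, and integrating gives the rate. ■

## IV. Limits of Gradient-Driven Protocols

### A. Returns Cannot Be Avoided

The anchor discards progress, and one might hope to replace it by a better gain law. The next theorem excludes this. Its hypothesis holds, for example, if the estimates run downhill to infinity when all agents have the same nonconstant linear cost.

**Theorem 3:** Let $n\ge3$, and consider a gradient-driven protocol. Suppose there are costs $f_1^0,\dots,f_N^0$ satisfying Assumption 1 and a nonempty open set $\mathcal U\subseteq\mathcal S$ such that every solution starting in $\mathcal U$ exists for all $t\ge0$ and satisfies

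$$\|x_1(t)\|\to\infty,\qquad\|x_2(t)\|\to\infty.\tag{11}$$

Then every $F$ with a locally Lipschitz gradient has a decomposition for which some solution starting in $\mathcal U$ satisfies (11). One can take $f_i=f_i^0$ for $i\ge3$. If the protocol, the $f_i^0$ and $F$ are $C^\infty$, the decomposition can be taken $C^\infty$.

*Proof.* We perturb the gradient signals of agents 1 and 2 so that they escape along disjoint simple curves. We then realize these signals by fixed costs with sum $F$.

Let $s(t;\sigma,\omega)$ be the solution of (2) from $s(0)=\sigma$ with

$$g_i=\nabla f_i^0(x_i)+\omega_i(t)\quad(i=1,2),\qquad g_i=\nabla f_i^0(x_i)\quad(i\ge3).$$

Call a solution *separated up to $T$* if, on $[0,T]$, the curves $x_1,x_2$ are injective, have nonzero velocities and have disjoint images. This property survives $C^1$-small changes of the curves and a small increase of $T$.

*Step 1: extending the separation.* Let $m\ge0$ be an integer, and let $\omega$ be Lipschitz and vanish for $t\ge m+1$. Suppose $s(\cdot;\sigma,\omega)$ exists for all $t\ge0$ and is separated up to $m$. We claim that there is a Lipschitz $\omega'$, arbitrarily close to $\omega$ in the supremum norm, that equals $\omega$ on $[0,m]$, vanishes for $t\ge m+2$, and gives separation up to $m+1$.

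The solution is separated up to $m+\eta$ for some $\eta\in(0,1)$. Take a smooth $\theta$ with $\theta=0$ for $t\le m$ and $\dot\theta>0$ for $t>m$. Set $\hat x_i=x_i+\theta b_i$ for $i=1,2$, where $b_i\in\mathbb R^n$. For small $b$, these curves are separated up to $m+\eta$.

If they are not separated up to $m+1$, then for some $t\in(m+\eta,m+1]$ and $\{i,j\}=\{1,2\}$ the vector $b_i$ equals one of

$$-\frac{\dot x_i(t)}{\dot\theta(t)},\qquad-\frac{x_i(t)-x_i(t')}{\theta(t)-\theta(t')}\ \ (t'<t),\qquad\frac{\hat x_j(t')-x_i(t)}{\theta(t)}\ \ (t'\le t).$$

For fixed $b_j$, these are locally Lipschitz functions of at most two real variables. Their ranges are null sets, because $n\ge3$. By Fubini's theorem, there are arbitrarily small $b$ that give separation up to $m+1$.

By (3), the map $(t,s,g_i)\mapsto(t,s,X_i(t,s,g_i))$ is injective and locally bi-Lipschitz. Its image is open by invariance of domain. Write its inverse as $g_i=G_i(t,s,\dot x_i)$.

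Impose $x_i=\hat x_i$ and $g_i=G_i(t,s,\dot{\hat x}_i)$ for $i=1,2$, and solve (2) for the remaining states. For $b=0$ this reproduces the given solution. So for small $b$ the new solution exists on $[0,m+2]$, and it tends uniformly to the given one as $b\to0$. The signal $\hat\omega_i=g_i-\nabla f_i^0(\hat x_i)$ is Lipschitz, equals $\omega_i$ on $[0,m]$, and tends uniformly to $\omega_i$. The claim follows with $\omega'=\omega+\chi(\hat\omega-\omega)$, where $\chi$ is a smooth cutoff equal to one on $[0,m+1]$ and to zero from $m+3/2$ on.

*Step 2: preserving the escape.* For open $O\subseteq\mathcal U$, define the tube

$$\mathcal T(O)=\{(t,s(t;\sigma,0)):t\ge0,\ \sigma\in O\}.$$

It is open in $[0,\infty)\times\mathcal S$ and invariant under the unperturbed flow. Call $O$ *$m$-escaping* if there is $T$ such that $\|x_1\|,\|x_2\|\ge m$ at all points of $\mathcal T(O)$ with $t\ge T$.

Every nonempty open $O\subseteq\mathcal U$ contains a nonempty open $m$-escaping set. Indeed, for each integer $T$, the initial states in $O$ whose solutions satisfy $\|x_1\|,\|x_2\|\ge m$ for all $t\ge T$ form a relatively closed set. These sets cover $O$ by (11), so one has interior by Baire's theorem.

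We construct Lipschitz signals $\omega^m$, nested closed balls $\mathcal B_m\subset\mathcal U$ of positive radius, and $m$-escaping open sets $O_m$ such that:

- (a) $\omega^m$ vanishes for $t\ge m+1$, and $\omega^{m+1}=\omega^m$ on $[0,m]$.
- (b) For $\sigma\in\mathcal B_m$, the solution $s(\cdot;\sigma,\omega^m)$ exists for all $t\ge0$ and is separated up to $m$.
- (c) For each $j\le m$, the graph of that solution lies in $\mathcal T(O_j)$ for $t\ge j+1$.

For $m=0$, take $O_0=\mathcal U$ and a state $\sigma\in\mathcal U$ with $x_1\ne x_2$. By (3), a small smooth $\omega^0$ makes both initial velocities nonzero. Let $\mathcal B_0$ be a small ball around $\sigma$.

Given stage $m$, apply Step 1 at the center $\sigma$ of $\mathcal B_m$ to obtain $\omega^{m+1}$. If the change is small, (c) persists for $j\le m$, because by invariance it needs to be checked only for $t\le m+2$. These conditions and the separation up to $m+1$ hold on an open neighborhood $V\subset\mathcal B_m$ of $\sigma$.

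Follow the perturbed flow from $V$ to time $m+2$, and then the unperturbed flow back to time $0$. This is a homeomorphism of $V$ onto an open subset of $\mathcal U$. Choose a nonempty $(m+1)$-escaping open set $O_{m+1}$ in the image, and a closed ball $\mathcal B_{m+1}$ in its preimage. This completes the induction.

Let $\sigma^*\in\bigcap_m\mathcal B_m$, and let $\omega$ equal $\omega^m$ on $[0,m]$ for each $m$. The solution $s(\cdot;\sigma^*,\omega)$ is separated up to every time by (b), and it satisfies (11) by (c).

*Step 3: realizing the signals.* The sets $\Gamma_i=x_i([0,\infty))$, $i=1,2$, are disjoint, and they are closed by (11). On $\Gamma_i$ define $\varphi_i(x_i(t))=\int_0^t\omega_i^T\dot x_i\,d\tau$. On bounded time intervals, separation gives $|t-t'|\le C\|x_i(t)-x_i(t')\|$. Hence, with $z=x_i(t)$ and $z'=x_i(t')$,

$$\|\omega_i(t)-\omega_i(t')\|\le C\|z-z'\|,$$

$$|\varphi_i(z)-\varphi_i(z')-\omega_i(t')^T(z-z')|\le C\|z-z'\|^2.$$

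By Whitney's theorem [18, Ch. VI, Thm. 4], values and gradients that satisfy these two inequalities on a compact set extend to a function on $\mathbb R^n$ with Lipschitz gradient. A partition of unity then extends $\varphi_i$ to $\mathbb R^n$, with locally Lipschitz gradient and $\nabla\varphi_i(x_i(t))=\omega_i(t)$ for all $t$.

In the $C^\infty$ case, $G_i$ is smooth by the inverse function theorem, so $\omega_i$ and $x_i$ are smooth. We then obtain smooth local extensions by straightening $\Gamma_i$ and taking $\varphi_i$ affine in the transverse coordinates.

Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to one near $\Gamma_1$ and to zero near $\Gamma_2$. Put $H=F-\sum_{i\ge3}f_i^0$ and

$$f_1=\chi\,(f_1^0+\varphi_1)+(1-\chi)(H-f_2^0-\varphi_2),\qquad f_2=H-f_1.$$

Together with $f_i=f_i^0$ for $i\ge3$, this is a decomposition of $F$. Near $\Gamma_i$ we have $f_i=f_i^0+\varphi_i$. Therefore $s(\cdot;\sigma^*,\omega)$ solves (2) for these costs, without any perturbation. ■

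Theorems 1 and 3 determine which families of convex problems can be solved.

**Theorem 4:** Let $n\ge3$, and let Assumption 3 hold. Let $\mathcal F$ be a family of convex functions with locally Lipschitz gradients, at least one of which is coercive. The following are equivalent:

1. some gradient-driven protocol minimizes every $F\in\mathcal F$;
2. every $F\in\mathcal F$ has a minimizer;
3. algorithm (4)–(5) minimizes every $F\in\mathcal F$.

*Proof.* Theorem 1 shows that 2) implies 3), and 3) clearly implies 1). Suppose that 1) holds and that $F^0\in\mathcal F$ has no minimizer. Take $f_i^0=F^0/N$. Then $F^0(x_i(t))\to\inf F^0$ forces $\|x_i(t)\|\to\infty$, from every initial state. Theorem 3 gives a decomposition of the coercive member $F$ and a solution with $F(x_1(t))\to\infty$. This contradicts 1). ■

*Remark 3:* The functions $\|z\|^2$ and $\log(1+e^{z_1})$ are convex and bounded below, with globally Lipschitz gradients. The centralized flow drives $\nabla F$ to zero for both. For the second function this forces escape to infinity. So for $n\ge3$, no gradient-driven protocol achieves $\nabla F(x_i(t))\to0$ for both functions, for all decompositions and initial states. This does not conflict with the finite-accuracy guarantee of [9], which uses Lipschitz constants of the local gradients.

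*Remark 4:* Theorem 3 is a worst-case statement, and it does not claim divergence on a set of positive measure. It does not cover schemes that evaluate all local gradients at exactly the same points, such as ideal sliding modes or exact copying of a common iterate.

### B. The Gains Cannot Forget

Adaptive gains are often given a leakage term so that they return to nominal values. We show that this kind of stability is incompatible with exactness. The same argument shows that Assumption 1 is sharp.

Fix a time-invariant gradient-driven protocol, a convex $F$ with a unique minimizer $z^*$, and a decomposition $f^0$ of $F$. Any $n\ge1$ is allowed. Consider the costs

$$f_1=f_1^0-\psi,\qquad f_2=f_2^0+\psi,\qquad f_i=f_i^0\quad(i\ge3).\tag{12}$$

We assume that $\|\nabla\psi\|\le1$ and that $\nabla\psi$ has modulus of continuity $O(\tau\log(1/\tau))$ as $\tau\to0$. By Osgood's criterion, solutions are unique in both time directions, so the flow maps are homeomorphisms between open sets.

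*Lemma 5:* For each compact $K\subset\mathcal S$ there is $\mu_0>0$, independent of $\psi$, with the following property. Suppose that all distinct $z,z'$ in some closed ball $B$ around $z^*$ satisfy

$$\|\nabla\psi(z)-\nabla\psi(z')-\mu(z-z')\|\le3\|z-z'\|\tag{13}$$

for some $\mu=\mu(z,z')\ge\mu_0$. Then the initial states whose solutions stay in $K$ and satisfy $x_1,x_2\to z^*$ form a meagre set.

*Proof.* Let $\mathcal Z$ be the closed set of states whose forward solutions stay in $K$ with $x_1,x_2\in B$. Take two such solutions, and denote their differences by $\Delta$. Put $a_i=\|\Delta x_i\|$ for $i=1,2$. Let $a_3$ be the norm of the difference of all other states, and let $D=a_1+a_2+a_3$.

By (13), $\Delta g_1=-\mu_1\Delta x_1+O(a_1)$ and $\Delta g_2=\mu_2\Delta x_2+O(a_2)$, with $\mu_i\ge\mu_0$. Condition (3) and Lipschitz continuity on compact sets give, almost everywhere,

$$\dot a_1\ge c\mu_1a_1-CD,\qquad\dot a_2\le-c\mu_2a_2+CD,\qquad\dot a_3\le C(\mu_1a_1+\mu_2a_2+D).$$

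Here $c$ and $C$ are fixed and do not depend on $\psi$. Thus $V=a_1-a_2-\frac c{2C}a_3$ satisfies

$$\dot V\ge\tfrac c2\mu_0a_1-(2C+\tfrac c2)D.$$

When $V>0$ we have $D\le(2+2C/c)a_1$, so $\dot V\ge V$ if $\mu_0$ is large. Since $V$ is bounded, $V(0)\le0$.

Hence no two points of $\mathcal Z$ differ only in $x_1$, and $\mathcal Z$ is nowhere dense. Each initial state in the statement reaches $\mathcal Z$ at an integer time. It therefore lies in one of countably many nowhere dense preimages of $\mathcal Z$. ■

**Theorem 5:** For a time-invariant gradient-driven protocol, with $F$ and $f^0$ as above, the following hold.

1. Suppose that for every smooth compactly supported $\psi$ in (12), the estimates converge to $z^*$ from every initial state. Then the closed loop with the costs $f^0$ has no nonempty compact asymptotically stable set.
2. There is a compactly supported $\psi$, independent of the protocol, whose gradient is Hölder continuous with every exponent below one, and for which only a meagre set of initial states gives a solution that stays in a compact subset of $\mathcal S$ and has $x_i\to z^*$ for all $i$.

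*Proof.* 1) A compact asymptotically stable set has a smooth strict Lyapunov function on a neighborhood [19]. A small sublevel set $K$ is compact, has interior, and stays forward invariant under uniformly small perturbations of the vector field.

Let $\psi_0$ be smooth and compactly supported, with $\psi_0(z)=\|z\|^2/2$ on the unit ball. Put $\psi(z)=\delta^{3/2}\psi_0((z-z^*)/\delta)$. Then $\|\nabla\psi\|\le C\delta^{1/2}$, and (13) holds near $z^*$ with $\mu=\delta^{-1/2}$. For small $\delta$, every solution starting in $K$ stays in $K$, and by hypothesis its estimates converge to $z^*$. This contradicts Lemma 5.

2) Let $\psi$ be $\|z-z^*\|^2\log(1/\|z-z^*\|)$ times a smooth cutoff that equals one near $z^*$ and has small support. Near $z^*$, its Hessian differs from $2\log(1/\|z-z^*\|)I$ by a matrix of norm at most $3$. Integration along segments gives the required modulus of continuity. It also gives (13), for any $\mu_0$, on a sufficiently small ball. Apply Lemma 5 to a countable compact exhaustion of $\mathcal S$. ■

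*Remark 5:* With $f_i^0=\|z\|^2/2$, all costs used in this proof satisfy Assumption 1 of [1]. Both obstructions are therefore present in the problem class of that paper.

## V. Illustrative Examples

Consider two agents joined in both directions with unit weights, and set the constant design parameters of [1], [2] to one. The sums below are strongly convex, so Theorems 1 and 2 apply to both examples.

*Example 1:* Let $n=2$ and $F=\|z\|^2$. The algorithm of [2], as recalled in [1, Eqn. (16) and footnote 4], has the form $\dot x_i=-\nabla f_i(x_i)+c_i$. The coupling $c_i$ is built from $x_1-x_2$ by sums, products and time integrals. Along

$$x_1(t)=(t,1)^T,\qquad x_2(t)=(t,-1)^T,$$

each $c_i$ is therefore a polynomial in $t$. This motion is a solution if $\nabla f_i(x_i(t))=c_i(t)-(1,0)^T$.

With $f_2=F-f_1$, these conditions prescribe a polynomial gradient for $f_1$ on the lines $z_2=\pm1$. Integration along the lines, followed by cubic Hermite interpolation in $z_2$, gives a polynomial $f_1$ that meets them. Thus that algorithm has a divergent solution for polynomial local costs with sum $\|z\|^2$. Locally Lipschitz gradients do not suffice for its global convergence.

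*Example 2:* Let $n=1$, $f_1=z^2/2+4\cos z$ and $f_2=z^2/2-4\cos z$. These costs satisfy all assumptions of [1]. With root 1, adaptive weight $a$ and $\eta=y_1-y_2$, the algorithm of [1, Eqns. (4)–(5)] reads

$$\dot x_1=-f_1'(x_1)-(x_1-x_2)-\eta,\qquad\dot x_2=-f_2'(x_2)+a(x_1-x_2)+\eta,$$

$$\dot\eta=(1+a)(x_1-x_2),\qquad\dot a=(x_1-x_2)^2,\qquad a(0)=1.$$

Suppose that $x_i\to0$ and $a\to a_\infty<\infty$. Then $\dot\eta\to0$, and integrating the first equation over unit intervals gives $\eta\to0$. At the limit, the Jacobian in $(x_1,x_2,\eta)$ is

$$\begin{pmatrix}2&1&-1\\a_\infty&-5-a_\infty&1\\1+a_\infty&-1-a_\infty&0\end{pmatrix}.$$

The linear coefficient of its characteristic polynomial is $-8-a_\infty<0$, so it has an eigenvalue with positive real part.

By the center-stable manifold theorem [20] and a countable covering of these equilibria, the states that converge to one of them form a null set. This set is invariant, and the flow crosses $\{a=1\}$ transversally where $x_1\ne x_2$. Its intersection with $\{a=1\}$ is therefore null in that hyperplane. Hence the conclusion of [1, Theorem 1] fails here for almost every $(x(0),y(0))$.

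## VI. Conclusions

If the local gradients are locally Lipschitz, convexity of the sum and existence of a minimizer suffice for tuning-free optimization with non-vanishing step sizes on any strongly connected digraph with known out-degrees. Our algorithm uses a gain that keeps a permanent memory and an anchor that calls the estimates back. Among gradient-driven protocols, returns are necessary for $n\ge3$, and time-invariant protocols cannot be both exact and asymptotically stable. Open questions include the necessity of returns for $n\le2$, the possibility of avoiding them for almost every initial state, and quantitative bounds on the transient and the limiting step size.

## Appendix: Proof of Lemma 2

We add the accumulated perturbation as an extra coordinate, and then adapt the projection argument used for self-contracted curves [12]–[14]. Put

$$B(t)=\int_0^t\|b\|\,d\tau,\qquad\delta=(n+2)^{-1/2},\qquad\gamma(t)=\big(z(t),\,3B(t)/\delta\big)\in\mathbb R^{n+1}.$$

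Monotonicity of $\nabla F$ gives $\|z(t)-z^*\|\le\|z(0)-z^*\|+B(t)$. Hence

$$\operatorname{diam}\gamma\le2\|z(0)-z^*\|+(2+3/\delta)B(T).\tag{14}$$

Fix $t$, and let $w$ solve $\dot w=-a\nabla F(w)$ on $[t,T]$ with $w(t)=z(t)$. This solution exists because $\|w-z^*\|$ is nonincreasing. By monotonicity, $\|z(\tau)-w(\tau)\|\le B(\tau)-B(t)$. So the chords

$$c(\tau)=\gamma(\tau)-\gamma(t),\qquad\hat c(\tau)=\big(w(\tau)-w(t),\,3(B(\tau)-B(t))/\delta\big)$$

satisfy

$$\|c(\tau)-\hat c(\tau)\|\le\tfrac\delta3\|\hat c(\tau)\|.\tag{15}$$

Let $t\le\tau_1\le\tau_2$. Since $F$ is convex and $F(w)$ is nonincreasing, $\|w(\cdot)-w(\tau_2)\|$ is nonincreasing on $[t,\tau_2]$. Since $B$ is monotone, it follows that $\|\hat c(\tau_2)-\hat c(\tau_1)\|\le\|\hat c(\tau_2)\|$. Therefore

$$\hat c(\tau_1)^T\hat c(\tau_2)\ge0,\qquad\|\hat c(\tau_1)\|\le2\|\hat c(\tau_2)\|.\tag{16}$$

Consider the unit vectors $\hat c(\tau)/\|\hat c(\tau)\|$ with $\hat c(\tau)\ne0$. By Carathéodory's theorem, each point of their convex hull is a convex combination of at most $n+2$ of them. By (16), its norm is at least $\delta$. Normalizing the point of least norm in the closed convex hull gives a unit vector $\nu$ with $\nu^T\hat c(\tau)\ge\delta\|\hat c(\tau)\|$ for all $\tau\in[t,T]$. If all chords vanish, any $\nu$ works.

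Let $\Theta$ be a finite $\delta/3$-net of the unit sphere, depending only on $n$. Choose $\theta\in\Theta$ within $\delta/3$ of $\nu$. By (15),

$$\theta^Tc(\tau)\ge\tfrac\delta3\|\hat c(\tau)\|\qquad(t\le\tau\le T).\tag{17}$$

For each $\vartheta\in\Theta$, the function $m_\vartheta(t)=\min_{\tau\in[t,T]}\vartheta^T\gamma(\tau)$ is nondecreasing. By (17), $m_\theta(t)=\theta^T\gamma(t)$. For $t'>t$, (15)–(17) then give

$$m_\theta(t')-m_\theta(t)\ge\tfrac\delta3\min_{\tau\ge t'}\|\hat c(\tau)\|\ge\tfrac\delta6\|\hat c(t')\|\ge\tfrac\delta{12}\|c(t')\|.$$

Thus, for all $t<t'$,

$$\|\gamma(t')-\gamma(t)\|\le\frac{12}\delta\sum_{\vartheta\in\Theta}\big(m_\vartheta(t')-m_\vartheta(t)\big).$$

Summing over a partition of $[0,T]$ shows that the length of $\gamma$ is at most $(12|\Theta|/\delta)\operatorname{diam}\gamma$. The lemma follows from (14) and $a\|\nabla F(z)\|\le\|\dot z\|+\|b\|$. ■
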